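# The Sign Problem in Bellman Residual Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman residual orthogonalization certifies the value of a policy by means of a test function. Pushing this function through the dynamics gives a signed measure that stands in for the policy's occupancy measure. We ask what its negative part costs when the features are linear. It does not enter the guarantees for policy evaluation, but it is the worst-case price of efficient policy optimization. We show that an actor-critic method attains the single-policy oracle inequality up to the negative mass. If noisy parities are hard to learn, no polynomial-time algorithm improves this term by more than a constant factor. When every action-value function is linear, the term can nevertheless be removed using one supervised regression and a new convex critic. Under weak realizability, removing it is NP-hard, even when the regression function is given.

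## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from a fixed collection of transitions. Since such data rarely cover every policy, the natural goal is an oracle inequality: the output should be nearly as good as any policy whose value the data can certify. With linear features and Bellman closure, this goal is attainable in polynomial time [ZWB21, GM24].

Zanette and Wainwright [ZW22] showed that closure is statistically unnecessary. They require the Bellman residual to be nearly orthogonal to a class of test functions, and they maximize the resulting lower confidence bound. Their oracle inequality holds under *weak realizability*, and it involves only the off-policy cost (OPC) coefficient of the comparator. However, their max-min program is nonconvex. Their polynomial-time actor-critic method pays for a supremum of such coefficients over all soft-max policies, and they leave open whether another method can avoid it.

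In the linear setting, the OPC bound is the squared norm of the test function that certifies the comparator's value. Past work has studied the size of this function [PKBK22, AHKJ26]. We ask about its sign. The function acts as an importance weight, but it can assign negative mass to states. *What does this negative mass cost?* The following three paragraphs summarize the answer, and Appendix A discusses further literature.

**Conceptual contributions.** We associate with each test function a signed occupancy measure and its *negativity*. We prove that the actor-critic method competes with every weakly realizable policy, paying only that policy's own OPC coefficient plus the negativity (Theorem 1). The negativity vanishes under Bellman closure, under state aggregation, and for linear density ratios.

**Lower bounds.** The negativity term cannot be improved in the worst case (Theorem 2).

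1. Against soft-max comparators, every polynomial-time algorithm pays it, unless noisy parities can be learned efficiently. The max-min estimator does not pay it. Under this assumption, the question left open in [ZW22] therefore has a negative answer.
2. Against unrestricted comparators, every algorithm with subexponentially many samples pays it.

**Weak versus strong realizability.** The three representation conditions in [ZW22] yield the same oracle inequality. We show that they differ in the computation needed to attain it.

| Condition | Is the oracle inequality attainable in polynomial time? |
|---|---|
| Bellman closure | Yes (known). |
| Strong realizability | Not if noisy parities are hard (Theorem 2). Yes, up to polynomial factors, given one regression (Theorem 3). |
| Weak realizability | Not unless NP = RP, even with few states and the regression given (Theorem 4). |

## 2 Background and set-up

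We write $c,C,c_0$ for positive universal constants, and $[t]_-=\max\{-t,0\}$.

### 2.1 Markov decision processes and data

Consider a Markov decision process (MDP) with discount factor $\gamma<1$, rewards in $[-1,1]$ and a known initial state $s_0$. The state space $\mathcal S$ is finite but may be too large to enumerate. Each state has at most $|\mathcal A|$ actions, where $|\mathcal A|\ge2$. Policies are stationary, and $V^\pi$ is the value of $\pi$ at $s_0$. We write $g(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}\,g(s,a)$, and we let $P^\pi$ be the transition operator on state-action functions.

The features $\phi(s,a)\in\mathbb R^d$ are known and satisfy $\|\phi\|_2\le1$. We set $Q_w=\langle w,\phi\rangle$. The data are $n\ge2$ independent copies $(x_i,r_i,s_i^+)$ of a transition $(X,r,S^+)$, where the state-action pair $X$ has law $\mu$. Define
$$
\Sigma=\mathbb E[\phi(X)\phi(X)^\top],\qquad A_\pi=\Sigma-\gamma\,\mathbb E[\phi(X)\phi(S^+,\pi)^\top],\qquad b=\mathbb E[r\,\phi(X)].
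$$
Hats denote the corresponding empirical averages. The inner product in $L^2(\mu)$ between the test function $f_u=\langle u,\phi\rangle$ and the Bellman residual of $Q_w$ is $\langle u,A_\pi w-b\rangle$.

### 2.2 Representation conditions

Put $T=\lceil n^2\log|\mathcal A|\rceil$. The soft-max class $\Pi_{\rm lin}$ consists of the policies $\pi_\theta(a\mid s)\propto e^{\langle\theta,\phi(s,a)\rangle}$ with $\|\theta\|_2\le T$. Following [ZW22], a policy $\pi$ is *weakly realizable* if some $w^\pi$ in the unit ball satisfies
$$
A_\pi w^\pi=b\qquad\text{and}\qquad Q_{w^\pi}(s_0,\pi)=V^\pi .
$$

**Assumption W (Weak realizability).** Every $\pi\in\Pi_{\rm lin}$ is weakly realizable.

**Assumption S (Strong realizability).** For every policy $\pi$, we have $Q^\pi=Q_{w^\pi}$ for some $w^\pi$ in the unit ball.

Under Assumption S, every policy is weakly realizable.

### 2.3 The two estimators

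Given a failure probability $\delta$, set $\rho=c_0d\log(2nT/\delta)$ and $\lambda=\rho/n$. We use the norms
$$
\|u\|_\lambda^2=u^\top(\Sigma+\lambda I)u,\qquad \|v\|_*^2=v^\top(\Sigma+\lambda I)^{-1}v,\qquad \|v\|_{*,n}^2=v^\top(\widehat\Sigma+\lambda I)^{-1}v .
$$
For a matrix $M$, put $\|M\|_*=\sup_{\|w\|_2\le1}\|Mw\|_*$. Imposing the self-normalized constraint of [ZW22] for every $f_u$ with $\|u\|_2=1$ gives the *critic*
$$
\min_w\ Q_w(s_0,\pi)\quad\text{subject to}\quad \|w\|_2\le1,\quad \|\widehat A_\pi w-\widehat b\|_{*,n}\le6\sqrt\lambda . \tag{1}
$$

The *max-min estimator* maximizes the value of (1) over $\Pi_{\rm lin}$.

The *actor-critic method* starts from $\theta_1=0$. In round $t=1,\dots,T$, it solves (1) for $\pi_t=\pi_{\theta_t}$, obtains a minimizer $w_t$, and sets $\theta_{t+1}=\theta_t+w_t/n$. It takes $w_t=0$ if the program is infeasible. Its output $\widehat\pi$ is the uniform mixture of the iterates, so that $V^{\widehat\pi}=\frac1T\sum_tV^{\pi_t}$. As usual, we treat second-order cone programs as solvable in polynomial time.

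## 3 Signed Occupancy Measures

### 3.1 Certificates and their negativity

The *defect* of $u\in\mathbb R^d$ for a policy $\pi$ is
$$
\Delta^\pi(u)=\|\phi(s_0,\pi)-A_\pi^\top u\|_2 .
$$
We call $u$ a *certificate* for $\pi$ if its defect is zero. For weakly realizable $\pi$, a certificate satisfies $V^\pi=\mathbb E[f_u(X)\,r]$, just as an importance weight would.

In this notation, the oracle inequality of [ZW22] reads as follows. Under Assumption W, with probability at least $1-\delta$, the max-min policy $\pi_{\rm mm}$ satisfies
$$
V^{\tilde\pi}-V^{\pi_{\rm mm}}\le 2\Delta^{\tilde\pi}(u)+15\sqrt{\rho/n}\,\|u\|_\lambda\qquad\text{for all }\tilde\pi\in\Pi_{\rm lin},\ u\in\mathbb R^d. \tag{2}
$$
We derive this form in Appendix B.1. To recover the OPC coefficient, take $u=(A_{\tilde\pi}+\lambda I)^{-\top}\phi(s_0,\tilde\pi)$. Its defect is $\lambda\|u\|_2\le\sqrt\lambda\|u\|_\lambda$. Moreover, $d(1-\gamma)^2\|u\|_\lambda^2$ is, up to a constant, the OPC bound with bootstrapping in [ZW22].

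**Definition.** The *signed occupancy measure* of $u$ is
$$
\xi_u(s)=\mathbf 1\{s=s_0\}+\gamma\,\mathbb E\big[f_u(X)\,\mathbf 1\{S^+=s\}\big].
$$
A *decision state* is a state at which two actions have different features. The *negativity* $\mathcal N(u)$ is the sum of $[\xi_u(s)]_-$ over all decision states.

### 3.2 A single-policy guarantee

**Theorem 1 (Actor-critic guarantee).** *Under Assumption W, with probability at least $1-\delta$, the actor-critic method satisfies*
$$
V^{\tilde\pi}-V^{\widehat\pi}\le \underbrace{2\Delta^{\tilde\pi}(u)+17\sqrt{\rho/n}\,\|u\|_\lambda}_{\text{evaluation uncertainty}}+\underbrace{2\,\mathcal N(u)}_{\text{negativity}}+\frac2n \tag{3}
$$
*simultaneously for all weakly realizable policies $\tilde\pi$ and all $u\in\mathbb R^d$.*

See Appendix B.1 for the proof. The bound has no supremum over policies, and the comparator need not be a soft-max policy. We also dispense with an extra assumption in [ZW22], namely that each weak solution has zero average Bellman error along the comparator.

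**Proposition 1 (Vanishing negativity).** *We have $\mathcal N(u)=0$ in each of the following cases.*

*(a) The span of the features is Bellman closed for every policy, and $u$ is any certificate.*

*(b) Every feature vector is a standard basis vector, $\Sigma$ is invertible, and $u$ is any certificate.*

*(c) $f_u=d_\pi/((1-\gamma)\mu)$, where $d_\pi\ll\mu$ is the normalized occupancy measure of $\pi$. In this case $u$ is a certificate for $\pi$.*

See Appendix B.2 for the proof.

## 4 The Price of Negativity

The negativity in (3) does not decay with $n$, and it is absent from (2). We now show that this difference is not caused by the choice of algorithm.

We use the standard decisional assumption on learning parity with noise (LPN) [BFKL93]. Draw $z$ uniformly from $\{0,1\}^k$. A sample is a pair $(\zeta,h)$, where $\zeta$ is uniform on $\{0,1\}^k$, and $h=(-1)^{\langle z,\zeta\rangle+e}$ for an independent $e\sim\mathrm{Bernoulli}(1/4)$. The assumption is that every $\mathrm{poly}(k)$-time algorithm has advantage $o(1)$ in distinguishing such samples from uniform pairs.

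An efficient algorithm below may output any policy or mixture whose first action can be sampled in polynomial time.

**Theorem 2 (Negativity is unavoidable).** *Fix a rational $\eta\in(0,1]$. For each $k$ there is a family of MDPs with common, known $\phi$ and $\mu$, and with $d=k+4$, $|\mathcal A|=k+1$ and $\gamma=1/2$. Every member satisfies Assumption S, $\Sigma\succeq cI/d$, and $d_\pi\le9\mu$ for all $\pi$. Every member also has a comparator $\tilde\pi$ with a certificate $u$ such that*
$$
\|u\|_2\le C\eta\qquad\text{and}\qquad \mathcal N(u)\le C\eta .
$$

*(a) Under the LPN assumption, every $\mathrm{poly}(k)$-time algorithm has, for all large $k$,*
$$
V^{\tilde\pi}-\mathbb E\,V^{\widehat\pi}\ge c\,\eta \tag{4}
$$
*on some member whose comparator is a soft-max policy with $\|\theta\|_2\le Ck^3/\eta$.*

*(b) Unconditionally, for all large $k$, every algorithm with $n\le2^{k/3}$ samples satisfies (4) on some member.*

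See Appendix C.1 for the proof. On the instances in part (a), the bound (2) shows that the max-min estimator has regret $O(\eta\sqrt{\rho/n})$ once $n$ exceeds a polynomial in $k/\eta$. Hence no polynomial-time method can replace the supremum in [ZW22] by the comparator's own coefficient, even at the cost of polynomial factors or a slower polynomial rate.

The mechanism is that $A_\pi$ depends on the actions of $\pi$ at every next state in the data, including states where those actions do not affect any value. In our construction, such actions determine whether the value can be certified. Choosing them well requires learning a parity.

## 5 Removing the Negativity

### 5.1 Strong realizability

Define the *backward regression function*
$$
m(s)=\mathbb E[\phi(X)\mid S^+=s].
$$
Estimating $m$ is one supervised learning problem, and it involves neither rewards nor policies. On the instances of Theorem 2(a), it amounts to predicting the parity. Under Assumption S, it turns out to be the only obstacle.

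Suppose that we have an estimate $\widehat m$, independent of the dataset, with $\mathbb E\|\widehat m(S^+)-m(S^+)\|_*\le\varepsilon_{\rm reg}$. The expectation includes any randomness in $\widehat m$. Suppose also that
$$
\|w\|_2\le R\,\|Q_w\|_\infty\qquad\text{for all }w. \tag{5}
$$
This is a normalization of the features and does not involve $\mu$. We take $R$ and $\varepsilon_{\rm reg}$ as known. Fix $\delta=1/100$, and set
$$
\varepsilon=2\sqrt\lambda+100\,\varepsilon_{\rm reg},\quad L=100\,dR,\quad \widehat m_j=\widehat m(s_j^+),\quad \widetilde A_\pi=\widehat\Sigma-\frac\gamma n\sum_j\widehat m_j\,\phi(s_j^+,\pi)^\top .
$$

The new critic minimizes $Q_w(s_0,\pi)$ over $w\in\mathbb R^d$, $\tau\in[0,1]^n$, $h_1,\dots,h_n\in\mathbb R^d$ and $v\in\mathbb R^{n\times n}$. The following constraints are imposed for all indices and all available actions $a,a'$:
$$
\|w\|_2\le1,\qquad \|\widetilde A_\pi w-\widehat b\|_{*,n}\le4\varepsilon,\qquad Q_w(s_j^+,a)-Q_w(s_j^+,a')\le2\tau_j, \tag{6a}
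$$
$$
Q_{h_i}(s_0,a)\ge0,\qquad Q_{h_i}(s_j^+,a)\ge v_{ij},\qquad \frac1n\sum_i\big[Q_{h_i}(s_j^+,a)-v_{ij}\big]\le\frac{1+\gamma}2\,\tau_j, \tag{6b}
$$
$$
\frac1n\sum_i\|h_i\|_2\le L,\qquad \frac1n\sum_i\Big\|\widehat\Sigma h_i-\gamma\tau_i\widehat m_i-\frac\gamma n\sum_jv_{ij}\widehat m_j\Big\|_{*,n}\le\frac{24L\varepsilon}{1-\gamma}. \tag{6c}
$$
This is a second-order cone program of size $\mathrm{poly}(n,d,|\mathcal A|)$.

By taking $\tau_i>0$, the critic claims that the choice of action matters at $s_i^+$. It must then exhibit a linear function $Q_{h_i}$ that behaves like a rescaled probability of arriving at that state. We show that the true MDP supplies such functions wherever actions do matter. We also show that they essentially cannot exist where a certificate has negative mass. The program therefore neutralizes the negative part of every certificate without having to find one.

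**Theorem 3 (Oracle inequality from one regression).** *Suppose that Assumption S and condition (5) hold, and run the actor-critic method with the critic (6). For any fixed policy $\tilde\pi$, with probability at least $0.95$,*
$$
V^{\tilde\pi}-V^{\widehat\pi}\le\frac{C\,dR}{(1-\gamma)^2}\,\inf_{u\in\mathbb R^d}\Big\{\Delta^{\tilde\pi}(u)+\big(\sqrt{\rho/n}+\varepsilon_{\rm reg}\big)\|u\|_\lambda\Big\}+\frac2n .
$$
*Moreover, per-state averages on $n$ further transitions always achieve $\varepsilon_{\rm reg}\le\sqrt{2d|\mathcal S|/n}$.*

See Appendix B.3 for the proof. The size of the state space enters only through $\varepsilon_{\rm reg}$. The result needs no trajectories, no bound on density ratios, and no coverage of any policy other than $\tilde\pi$. The proof does use exact realizability, and we do not claim that the prefactor is optimal.

### 5.2 Weak realizability

Under weak realizability, Theorem 3 has no counterpart.

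**Theorem 4 (Hardness under weak realizability).** *Fix any constant $K\ge1$. Consider explicitly listed state spaces and features satisfying (5), with $|\mathcal A|=2$ and $\gamma=1/2$, and MDPs in which every policy is weakly realizable. Suppose that a randomized algorithm is given $m$ exactly and runs in time polynomial in $n$ and the input size. Suppose that, for each $\tilde\pi\in\Pi_{\rm lin}$ and each $u$, it guarantees*
$$
V^{\tilde\pi}-V^{\widehat\pi}\le(dR|\mathcal S|)^K\big\{\Delta^{\tilde\pi}(u)+(1+\|u\|_2)^K\,n^{-1/K}\big\}
$$
*with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

See Appendix C.2 for the proof. The hard instances also satisfy the extra assumption of [ZW22] mentioned after Theorem 1.

## A Additional Literature

**Evaluation.** Amortila et al. [AHKJ26] bound the error of least-squares temporal difference learning by the norm of the certificate. They interpret $\Sigma u$ as an occupancy in the compressed feature dynamics of [PLT+08], and they identify it under closure and under aggregation. Parts (a) and (b) of Proposition 1 are state-level versions of those observations. That linear models can have signed kernels is known [YSPZ14]. Lemma 2 below is a form of the Lagrangian identity used in weight learning [JH20].

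**Optimization without closure.** Weisz et al. [WGS23] discovered that a strongly realizable MDP becomes linear once the states at which actions do not matter are skipped. Lemma 3 is an exact, discounted version of their result. This structure gives statistically efficient offline learning [TWS24], and Zheng [Zhe26] recently obtained a polynomial-time algorithm. Both papers use complete trajectories and coverage of all policies. Theorem 3 uses separate transitions and a certificate for one policy, and Theorem 2 shows that its regression step cannot simply be dropped. Regression of the past on the next state was used for latent state decoding in [DKJ+19].

**Hardness.** The reachable part of our first construction adapts the planted subset of [FKSX22]. As in that work, the data include unreachable states. The cancellation at our probe states follows [AJX20]. Unique satisfiability [KLLM22] and LPN [GMR24] have been used to prove hardness for interactive RL. The encoding in Theorem 4 is related to the hardness of interval matrix problems [PR93].

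## B Proofs of the Upper Bounds

We use the following standard concentration result, proved in Appendix B.4.

**Lemma 1.** *Each statement below holds with probability at least $1-\delta/10$.*

*(a) Let $Y$ and $G_\theta$ be functions of one transition, with values in the unit ball of $\mathbb R^d$. If $\mathbb E[YY^\top]\preceq\Sigma$ and $G_\theta$ is 1-Lipschitz in $\theta$, then $\sup_{\|\theta\|_2\le T}\|(\widehat{\mathbb E}-\mathbb E)[YG_\theta^\top]\|_*\le\sqrt\lambda$.*

*(b) The norms $\|\cdot\|_*$ and $\|\cdot\|_{*,n}$ agree within a factor of two.*

Part (a) applies to $Y=\phi(X)$ and, by Jensen's inequality, to $Y=m(S^+)$. It applies to $G_\theta=\phi(S^+,\pi_\theta)$, whose Jacobian is a covariance matrix of norm at most one.

We also use the regret bound for exponential weights [CL06, Theorem 2.2]. With payoffs in $[-1,1]$ and stepsize $1/n$, the average regret is at most $n\log|\mathcal A|/T+1/(2n)$. Setting $D_t(s)=Q_{w_t}(s,\tilde\pi)-Q_{w_t}(s,\pi_t)$, we obtain
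$$
\frac1T\sum_tD_t(s)\le\frac2n\qquad\text{for every }s\text{ and every }\tilde\pi. \tag{7}
$$

### B.1 Proof of Theorem 1

**Lemma 2.** *Let $\tilde\pi$ be weakly realizable, let $\pi$ be any policy, and let $\|w\|_2\le1$. Put $D(s)=Q_w(s,\tilde\pi)-Q_w(s,\pi)$. Then for every $u$,*
$$
V^{\tilde\pi}-Q_w(s_0,\pi)\le2\Delta^{\tilde\pi}(u)+\|u\|_\lambda\|A_\pi w-b\|_*+D(s_0)+\langle u,(A_\pi-A_{\tilde\pi})w\rangle .
$$
*The last two terms sum to $\sum_s\xi_u(s)D(s)$.*

*Proof.* Let $e=\phi(s_0,\tilde\pi)-A_{\tilde\pi}^\top u$. Then
$$
V^{\tilde\pi}=\langle e,w^{\tilde\pi}\rangle+\langle u,b\rangle,\qquad Q_w(s_0,\pi)=\langle e,w\rangle+\langle u,A_{\tilde\pi}w\rangle-D(s_0).
$$
Subtract these identities, write $b-A_{\tilde\pi}w=(b-A_\pi w)+(A_\pi-A_{\tilde\pi})w$, and apply Cauchy–Schwarz. The last claim follows from $(A_\pi-A_{\tilde\pi})w=\gamma\,\mathbb E[\phi(X)D(S^+)]$. ∎

By Lemma 1, with probability at least $1-\delta$, the two dual norms agree within a factor of two, $\|\widehat b-b\|_*\le\sqrt\lambda$, and $\|\widehat A_\pi-A_\pi\|_*\le2\sqrt\lambda$ for all $\pi\in\Pi_{\rm lin}$.

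On this event, $w^\pi$ is feasible in (1), so the value of (1) is at most $V^\pi$. In addition, every feasible $w$ satisfies $\|A_\pi w-b\|_*\le15\sqrt\lambda$. Lemma 2 with $\pi=\tilde\pi$ now gives (2). With $\pi=\pi_t$, it gives
$$
V^{\tilde\pi}-V^{\pi_t}\le2\Delta^{\tilde\pi}(u)+15\sqrt\lambda\,\|u\|_\lambda+\sum_s\xi_u(s)D_t(s).
$$

Average this inequality over $t$. We have $|D_t|\le2$, and $D_t$ vanishes off the decision states. Hence the states with $\xi_u(s)<0$ contribute at most $2\mathcal N(u)$. By (7), the other states contribute at most $\frac2n\sum_s|\xi_u(s)|\le\frac2n(1+\|u\|_\lambda)$. Since $1/n\le\sqrt\lambda$, the bound (3) follows. ∎

### B.2 Proof of Proposition 1

(a) Let $u$ be a certificate for $\pi$, and let $s$ be a decision state. Choose $w$ and two policies $\pi',\pi''$ that differ only at $s$ and satisfy $Q_w(s,\pi')\ne Q_w(s,\pi'')$. By closure, every transition operator preserves the span of the features. The function $(P^{\pi'}-P^{\pi''})Q_w$ is a nonzero multiple of $P(s\mid\cdot)$, so $P(s\mid\cdot)$ is linear.

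It follows that $G=(I-\gamma P^\pi)^{-1}\gamma P(s\mid\cdot)$ is linear and nonnegative. Applying the certificate identity to $G$ gives
$$
\xi_u(s)-\mathbf 1\{s=s_0\}=\mathbb E_\mu\big[f_u\,(I-\gamma P^\pi)G\big]=G(s_0,\pi)\ge0 .
$$

(b) Here $\Sigma$ is diagonal, and $A_\pi=\Sigma(I-\gamma\bar P)$ for a stochastic matrix $\bar P$. The only certificate is $u=\Sigma^{-1}\sum_{t\ge0}(\gamma\bar P^\top)^t\phi(s_0,\pi)$. It is nonnegative, so $f_u\ge0$.

(c) We have $f_u\ge0$. The certificate identity is the flow equation for $d_\pi$. ∎

### B.3 Proof of Theorem 3

Let $\mathcal S_\star$ be the set of states $s$ at which $Q^\pi(s,\cdot)$ is nonconstant for some policy $\pi$.

**Lemma 3 (Arrival probabilities are linear).** *Under Assumption S, there are a policy $\pi_0$ and functions $q^s=Q_{w^s}$, indexed by $s\in\mathcal S_\star$, with the following properties. They satisfy $q^s\ge0$ and $\sum_sq^s\le\gamma$. Each $q^s(s',\cdot)$ is constant when $s'\notin\mathcal S_\star$. Finally, for every pair $x$,*
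$$
q^s(x)=\gamma P(s\mid x)+\gamma\sum_{s'\notin\mathcal S_\star}P(s'\mid x)\,q^s(s',\pi_0). \tag{8}
$$

See Appendix B.4 for the proof.

**Concentration.** Let $\omega$ be the law of $S^+$, and put $m_j=m(s_j^+)$. Set $\phi_\circ(s)=\mathbf 1\{s\notin\mathcal S_\star\}\,\phi(s,\pi_0)$. Define $A_\circ$ and $\widetilde A_\circ$ like $A_\pi$ and $\widetilde A_\pi$, with $\phi_\circ$ in place of $\phi(\cdot,\pi)$.

By Markov's inequality, $\frac1n\sum_j\|\widehat m_j-m_j\|_*\le100\,\varepsilon_{\rm reg}$ with probability at least $0.99$. We also have $A_\pi=\Sigma-\gamma\,\mathbb E[m(S^+)\phi(S^+,\pi)^\top]$, and likewise for $A_\circ$. Lemma 1 then shows that, with probability at least $0.98$, the Markov bound holds, the dual norms agree within a factor of two, and
$$
\|\widehat b-b\|_*\le\varepsilon,\qquad\|\widetilde A_\circ-A_\circ\|_*\le\varepsilon,\qquad\|\widetilde A_\pi-A_\pi\|_*\le\varepsilon\quad\text{for all }\pi\in\Pi_{\rm lin}\cup\{\tilde\pi\}. \tag{9}
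$$

**The true weights are feasible.** Multiplying (8) by $\mu(x)\phi(x)$ and summing gives
$$
A_\circ w^s=\gamma\,\omega(s)\,m(s). \tag{10}
$$
For any choice of signs we have $\|\sum_s\pm q^s\|_\infty\le1$, so $\|\sum_s\pm w^s\|_2\le R$ by (5). Choosing the signs separately for each coordinate gives $\sum_s\|w^s\|_2\le\sum_s\|w^s\|_1\le dR$.

Put $M=n(1-\gamma)^2/(400\,dR)$ and $\mathcal B=\{s\in\mathcal S_\star:\|w^s\|_2>M\omega(s)\}$. Then $\omega(\mathcal B)\le dR/M$. On the support of $\omega$, define $H(s)=w^s/\omega(s)$ for $s\in\mathcal S_\star\setminus\mathcal B$, and $H(s)=0$ otherwise. Our candidate solution is
$$
w=w^\pi,\qquad\tau_j=\mathbf 1\{s_j^+\in\mathcal S_\star\},\qquad h_i=H(s_i^+),\qquad v_{ij}=\langle h_i,\phi_\circ(s_j^+)\rangle .
$$

We have $\mathbb E_\omega\|H\|_2\le dR$ and $\mathbb E_\omega\|H\|_2^2\le MdR$. Since $\mathbb E_\omega\|m\|_*^2\le d$ and $\lambda\ge d/n$, we also have
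$$
\mathbb E_\omega\big[\|m\|_*\mathbf 1_{\mathcal B}\big]\le\sqrt{d\,\omega(\mathcal B)}\le\frac{20\,dR\sqrt\lambda}{1-\gamma}.
$$
Write $\bar h=\frac1n\sum_ih_i$. By the Markov and Chebyshev inequalities, each of the following bounds holds with probability at least $0.99$:
$$
\frac1n\sum_i\|h_i\|_2\le L,\qquad\|\bar h-\mathbb E_\omega H\|_2\le\frac{1-\gamma}2,\qquad\frac1n\sum_i\|m_i\|_*\mathbf 1_{\mathcal B}(s_i^+)\le\frac{10L\varepsilon}{1-\gamma}. \tag{11}
$$
All of these events hold together with probability at least $0.95$. On their intersection, we check the constraints for any $\pi\in\Pi_{\rm lin}$.

- Constraint (6a) follows from (9) and the definition of $\mathcal S_\star$.
- In (6b), each $Q_{h_i}$ is nonnegative. If $s_j^+\notin\mathcal S_\star$, then $Q_{h_i}(s_j^+,a)=v_{ij}$ for all $i$ and $a$. If $s_j^+\in\mathcal S_\star$, then $v_{ij}=0$ and $\tau_j=1$. In that case $Q_{\bar h}\le\sum_sq^s+\frac{1-\gamma}2\le\frac{1+\gamma}2$.
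- In (6c), the first bound is part of (11). The $i$-th vector in the second bound is $\widetilde A_\circ h_i-\gamma\tau_i\widehat m_i$. By (10), it equals
$$
(\widetilde A_\circ-A_\circ)h_i+\gamma\tau_i(m_i-\widehat m_i)-\gamma\,m_i\mathbf 1_{\mathcal B}(s_i^+).
$$
The average of the $\|\cdot\|_*$ norms of these vectors is at most $L\varepsilon+\varepsilon+10L\varepsilon/(1-\gamma)\le12L\varepsilon/(1-\gamma)$. Passing to $\|\cdot\|_{*,n}$ costs a factor of two.

The candidate is therefore feasible, and $Q_{w_t}(s_0,\pi_t)\le V^{\pi_t}$ in every round.

**Feasible points avoid negative mass.** Fix $u$ and write $\Delta=\Delta^{\tilde\pi}(u)$. Define
$$
c_j=\frac\gamma n\langle u,\widehat m_j\rangle,\qquad J=\{j:c_j<0\}.
$$
We claim that every feasible point of (6) satisfies
$$
\frac{1-\gamma}2\sum_{j\in J}|c_j|\,\tau_j\le L\Delta+\frac{49L\varepsilon}{1-\gamma}\|u\|_\lambda. \tag{12}
$$

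To prove this, put $h=\frac1n\sum_{i\in J}h_i$ and $\bar v_j=\frac1n\sum_{i\in J}v_{ij}$. Take the inner product of $u$ with the vectors in (6c), and sum over $i\in J$. This gives
$$
\langle u,\widehat\Sigma h\rangle-\sum_{j\in J}c_j\tau_j-\sum_jc_j\bar v_j\le\frac{48L\varepsilon}{1-\gamma}\|u\|_\lambda .
$$
On the other hand, $\|h\|_2\le L$ and $Q_h(s_0,\tilde\pi)\ge0$. By (9) and the definition of $\Delta$,
$$
\langle u,\widehat\Sigma h\rangle-\sum_jc_jQ_h(s_j^+,\tilde\pi)=\langle u,\widetilde A_{\tilde\pi}h\rangle\ge-L\Delta-L\varepsilon\|u\|_\lambda .
$$
Subtracting shows that the right side of (12) is at least
$$
\sum_jc_j\big[Q_h(s_j^+,\tilde\pi)-\bar v_j-\tau_j\mathbf 1\{j\in J\}\big].
$$
The summands in (6b) are nonnegative, so their partial sum satisfies $0\le Q_h(s_j^+,\tilde\pi)-\bar v_j\le\frac{1+\gamma}2\tau_j$. Hence each term with $j\notin J$ is nonnegative, and each term with $j\in J$ is at least $\frac{1-\gamma}2|c_j|\tau_j$. This proves (12).

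**Regret.** By (6a) and (9), we have $\|A_{\pi_t}w_t-b\|_*\le10\varepsilon$. Apply Lemma 2, and replace $A$ by $\widetilde A$ in its last term at a cost of $2\varepsilon\|u\|_\lambda$. This gives
$$
V^{\tilde\pi}-V^{\pi_t}\le2\Delta+12\varepsilon\|u\|_\lambda+D_t(s_0)+\sum_jc_jD_t(s_j^+).
$$
In each round, (6a) gives $|D_t(s_j^+)|\le2\tau_j$. The terms with $j\in J$ are therefore controlled by (12).

By (7), the term $D_t(s_0)$ and the terms with $j\notin J$ have average at most $\frac2n(1+\sum_j|c_j|)$. We have $\sum_j|c_j|\le(\lambda^{-1/2}+\varepsilon)\|u\|_\lambda$ and $\lambda^{-1/2}/n\le\varepsilon$. This average is thus at most $\frac2n+4\varepsilon\|u\|_\lambda$. Since $u$ was arbitrary, the stated bound follows.

**Per-state averages.** In an independent sample of size $n$, let $N_s$ count the transitions into $s$. Let $\widehat m(s)$ be the average of their features, or zero if $N_s=0$. Put $\kappa_s=\mathbb E[\|\phi(X)\|_*^2\mid S^+=s]$. Then
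$$
\mathbb E\|\widehat m(s)-m(s)\|_*^2\le\mathbb E\frac{2\kappa_s}{N_s+1}\le\frac{2\kappa_s}{n\,\omega(s)} .
$$
Since $\sum_s\omega(s)\kappa_s\le d$, Cauchy–Schwarz gives $\varepsilon_{\rm reg}\le\sqrt{2d|\mathcal S|/n}$. ∎

### B.4 Proofs of supporting lemmas

*Proof of Lemma 1.* Fix $\theta$, and vectors with $\|u\|_\lambda\le1$ and $\|w\|_2\le1$. The variable $\langle u,Y\rangle\langle w,G_\theta\rangle$ is bounded by $\lambda^{-1/2}$ and has second moment at most one. By Bernstein's inequality, its empirical mean deviates by more than $\sqrt\lambda/4$ with probability at most $2e^{-\rho/40}$.

Take a union bound over $\frac14$-nets for $u$ and $w$, each of size at most $9^d$, and over a $\frac1{4n}$-net for $\theta$, of size at most $(1+8nT)^d$. Passing to all $u$ and $w$ costs a factor of two. Passing to all $\theta$ adds at most $\lambda^{-1/2}/(2n)\le\sqrt\lambda/2$. This proves (a) when $c_0$ is large.

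For (b), the variable $\langle u,\phi(X)\rangle^2$ and its variance are both at most $1/\lambda$. Its empirical mean therefore deviates by more than $1/4$ with probability at most $2e^{-\rho/40}$. The same net gives $|u^\top(\widehat\Sigma-\Sigma)u|\le\frac12\|u\|_\lambda^2$ for all $u$. ∎

*Proof of Lemma 3.* Let $W$ be the span of all the functions $Q^\pi$. Every member of $W$ is linear in the features and is constant in the action outside $\mathcal S_\star$.

The differences $Q^\pi(s,a)-Q^\pi(s,a')$ are rational functions of $\pi$. Each is either identically zero or nonzero on a dense open set of policies. We can therefore choose $\pi_0$ so that $Q^{\pi_0}(s,\cdot)$ is nonconstant at every $s\in\mathcal S_\star$.

Fix $s\in\mathcal S_\star$ and an action $a$ with advantage $\alpha=Q^{\pi_0}(s,a)-Q^{\pi_0}(s,\pi_0)\neq0$. Let $\pi'$ agree with $\pi_0$, except that at $s$ it switches to $a$ with probability $t$. Subtracting the two Bellman equations gives
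$$
Q^{\pi'}-Q^{\pi_0}=t\alpha\,(I-\gamma P^{\pi'})^{-1}\gamma P(s\mid\cdot).
$$
Divide by $t\alpha$ and let $t\to0$. We find that $W$ contains the function $G^s(x)=\mathbb E^{\pi_0}_x\sum_{l\ge1}\gamma^l\mathbf 1\{S_l=s\}$.

Let $\iota\ge1$ be the first positive time at which the state lies in $\mathcal S_\star$. Define $q^s(x)=\mathbb E_x^{\pi_0}[\gamma^\iota\mathbf 1\{\iota<\infty,\ S_\iota=s\}]$. The two inequalities in the lemma and equation (8) are immediate. By the strong Markov property,
$$
G^s=\sum_{s'\in\mathcal S_\star}q^{s'}\,\Gamma_{s's},\qquad\text{where }\Gamma_{s's}=\mathbf 1\{s'=s\}+G^s(s',\pi_0).
$$
Evaluating this identity on $\mathcal S_\star$ gives $\Gamma=I+\Lambda\Gamma$, where $\Lambda_{s's}=q^s(s',\pi_0)$. Hence $\Gamma$ is invertible, and every $q^s$ lies in $W$. ∎

## C Proofs of the Lower Bounds

In both constructions, $\gamma=1/2$, and $\bot$ is an absorbing state with zero feature and zero reward. Unless specified otherwise, a state has one action and zero reward. We normalize features and weights at the end.

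### C.1 Proof of Theorem 2

**Construction.** The feature space has basis vectors $e_0,e_1,e_2$, together with $k+1$ further *key coordinates*. An instance is determined by three objects:

- a sign $\sigma\in\{\pm1\}$;
- a set $I\subset\{1,\dots,3\cdot2^k\}$ of size $2^k$;
- a *source* of pairs $(\zeta,h)\in\{0,1\}^k\times\{\pm1\}$.

For part (a), the source is an LPN distribution. For part (b), $\zeta$ is uniform and $h=F(\zeta)$ for a function $F$.

Put $w^\circ=e_0+\sigma e_1$. The *leaf* $[v]$ is a state with feature $v$ and reward $\langle w^\circ,v\rangle$, which moves to $\bot$. The remaining states are as follows.

- The initial state has actions $a=\pm1$, with features $\eta ae_1$. Action $a$ leads to $(a,i)$, where $i$ is uniform on $I$.
- The state $(a,i)$, for $1\le i\le3\cdot2^k$, has feature $2\eta ae_1$. If $i\in I$, it moves to $[4\eta a\sigma e_0]$. Otherwise it moves to $[-4\eta a\sigma e_0]$ or $[12\eta ae_1]$ with equal probability.
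- The *probe* $x_y$, for $y=\pm1$, has feature $e_2+ye_1$. With probability $1/2$ it moves to $[4ye_1]$. Otherwise it moves to $(j,\zeta,yh)$, where $j$ is a uniform sign. The pair $(\zeta,h)$ comes from the source if $j=\sigma$, and it is uniform if $j\ne\sigma$.
- The *puzzle* $(j,\zeta,\ell)$, for $j,\ell=\pm1$, has actions $a\in\{0,\dots,k\}$, all leading to $\bot$. The reward is $\ell(-1)^a(\sigma-j)$. The feature is $\ell(-1)^a(e_1-je_0)+g(\zeta,a)$, where $g(\zeta,a)=(2a\zeta,-a^2)/k^2$ lies in the key coordinates.

The distribution $\mu$ gives mass $1/6$ to each of six groups and is uniform within each. The groups are the two pairs at $s_0$; the states $(a,i)$; the three leaves $[\pm4\eta e_0]$ and $[5e_0]$; the state $\bot$; the two probes; and the leaves whose features are the key basis vectors.

**Realizability and coverage.** At every pair other than a probe, direct substitution gives $Q^\pi=Q_{w^\circ}$. Puzzles with $j=\sigma$ have value zero, and puzzles with $j\ne\sigma$ are drawn independently of $y$. Hence $Q^\pi(x_y)=y\sigma+t_\pi$, where $|t_\pi|\le1/4$ and $t_\pi$ does not depend on $y$. Thus $w^\pi=w^\circ+t_\pi e_2$ realizes $Q^\pi$ everywhere.

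The matrix $\Sigma$ is diagonal, with entries at least $1/(6d)$ and with $\Sigma_{00}\ge1$. The ratio $d_\pi/\mu$ is at most $6$ at $s_0$, at most $9$ at the states $(a,i)$, and at most $3$ elsewhere.

**The comparator.** For part (a), take $\theta=w^\circ/\eta+3k^2(z,1)$, where the second vector lies in the key coordinates. The mean first action is $\bar a=\sigma\tanh1$.

At a puzzle with $j=\sigma$, we have $\langle w^\circ,e_1-\sigma e_0\rangle=0$. The probability of action $a$ is therefore proportional to $\exp(-3(a-\langle z,\zeta\rangle)^2)$, where the inner product is taken over the integers. Since $\sum_{t\ne0}e^{-3t^2}<0.1$, the action $\langle z,\zeta\rangle$ has probability at least $0.9$. Consequently,
$$
\alpha:=\mathbb E[h(-1)^a\mid j=\sigma]\ge0.4 .
$$

For part (b), the comparator plays $\sigma$ at $s_0$. At a puzzle it plays the action $a\in\{0,1\}$ with $(-1)^a=F(\zeta)$. Then $\bar a=\sigma$ and $\alpha=1$.

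In both cases, $V^{\tilde\pi}\ge3\eta/4$, and the action at a puzzle with $j=\sigma$ does not depend on $\ell$.

**The certificate.** We compute $A_{\tilde\pi}^\top e_1$. The pairs at $s_0$ contribute zero. So do the states $(a,i)$, because their mean next feature given $a$ is $4\eta ae_1$. At the probes, the term $ye_1$ cancels against the leaf $[4ye_1]$. Only the puzzles remain, and
$$
A_{\tilde\pi}^\top e_1=-\frac1{24}\,\mathbb E\big[y\,\phi(\text{puzzle},\tilde\pi)\big]=-\frac\alpha{48}(e_1-\sigma e_0).
$$
Here the puzzles with $j\neq\sigma$ and the key coordinates contribute zero, since they are independent of $y$. We also have $A_{\tilde\pi}^\top e_0=\Sigma_{00}e_0$. Therefore
$$
u=\eta\bar a\Big(\frac\sigma{\Sigma_{00}}e_0-\frac{48}\alpha e_1\Big)
$$
satisfies $A_{\tilde\pi}^\top u=\eta\bar ae_1=\phi(s_0,\tilde\pi)$. It has $\|u\|_2\le C\eta$ and $\mathcal N(u)\le\mathbb E_\mu|f_u|\le C\eta$.

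The matrix $A_{\tilde\pi}^\top$ preserves the span of $e_0$ and $e_1$ and has a bounded inverse there. Hence the regularized vector of Section 3.1 also has norm $O(\eta)$ once $\lambda$ is below a constant.

**Indistinguishability.** Draw $I$ uniformly, and draw $z$ or $F$ uniformly. We modify the dataset in two steps.

First, replace every index $i$ in the dataset by an independent uniform index. Each transition contains at most one index, and the rest of the transition depends on it only through membership in $I$. Conditionally on these memberships and on distinctness, the indices form a uniform tuple of distinct elements. The replacement therefore changes the law by $O(n^2/2^k)$ in total variation. The modified dataset can be generated in polynomial time from $\sigma$ and samples of the source.

Second, replace the source by uniform pairs. In part (a), the LPN assumption implies that the law of the algorithm's first action changes by $o(1)$. In part (b), the law of the data changes by at most $n^2/2^k$ in total variation.

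After both steps, the data do not depend on $\sigma$. Indeed, the successor of $(a,i)$ is uniform on the three leaves $[\pm4\eta e_0]$ and $[12\eta ae_1]$, and no observed reward involves $\sigma$. The algorithm's mean first action is thus the same for both signs, up to $o(1)$. Its expected value is $\eta\sigma$ times that mean, so the average over $\sigma$ is $o(\eta)$. Some instance therefore has expected regret at least $\eta/2$.

Finally, divide the features by $12$ and the rewards by $24$. This halves $w^\pi$ and multiplies $u$ and $\theta$ by $12$. The normalizations of Section 2 then hold, and only constants change. ∎

### C.2 Proof of Theorem 4

**The source problem.** Suppose that a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable circuit. Then $\mathrm{NP}=\mathrm{RP}$ [VV86].

For bits $a,b,g$, we have $g=\mathrm{NAND}(a,b)$ exactly when $a+b+2g-h=2$ for some bit $h$, which is then unique. Encode each gate in this way, fix the output bit, and pass to $\pm1$ variables. We obtain a system $Bz=\mathsf c$ with a unique solution $z\in\{\pm1\}^k$. The entries of $B$ are integers of magnitude at most two, and $\mathsf c$ is a bounded integer vector. Since the variables can be relabeled, it suffices to recover $z_1$.

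**Construction.** Write $w=(w_0,\alpha,\beta,y)$, where $\alpha,\beta\in\mathbb R^k$ and $y$ has one coordinate per equation. We specify the features through $Q_w$. In the table, $a=\pm1$ and $1\le i\le k$.

| Pair | $Q_w$ | Reward | Next state |
|---|---|---|---|
| $(s_0,a)$ | $aw_0$ | $az_1$ | $\bot$ |
| $(s_i,a)$ | $2a\alpha_i$ | $0$ | $\bot$ |
| $(s_i',a)$ | $2ka\beta_i$ | $0$ | $\bot$ |
| $x_i$ | $\beta_i+(B^\top y)_i$ | $\mathbf 1\{i=1\}$ | $s_i$ |
| $x_0$ | $w_0+\sum_i\alpha_i-\langle\mathsf c,y\rangle$ | $0$ | uniform on $s_1',\dots,s_k'$ |

Let $\mu$ be uniform on $x_0,\dots,x_k$. To ensure (5), add for each basis vector an unreachable state that has this feature and moves to $\bot$. The features, the data and $m$ can all be produced from $(B,\mathsf c)$ alone.

For a policy $\pi$, let $p_i$ and $q_i$ be its mean actions at $s_i$ and $s_i'$. The Bellman residuals at $x_i$ and $x_0$ are
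$$
E_i=\beta_i+(B^\top y)_i-p_i\alpha_i-\mathbf 1\{i=1\},\qquad E_0=w_0+\sum_i\alpha_i-\langle\mathsf c,y\rangle-\sum_iq_i\beta_i .
$$

**Every policy is weakly realizable.** Put $D=\sum_i(1-p_iq_i)+\|Bq-\mathsf c\|_1$. We claim that
$$
|q_1-z_1|\le4D. \tag{13}
$$
Let $z'\in\{\pm1\}^k$ be the sign vector of $q$, so that $\|q-z'\|_1\le\sum_i(1-p_iq_i)$. If $z'=z$, then (13) is immediate. Otherwise, uniqueness and integrality give
$$
1\le\|Bz'-\mathsf c\|_\infty\le\|Bq-\mathsf c\|_1+2\|q-z'\|_1\le2D,
$$
and (13) follows from $|q_1-z_1|\le2$.

By (13), there is a $t\in[-4,4]$ with $tD=q_1-z_1$. Set $w_0=z_1$, $\alpha_i=t$ and $y=t\,\mathrm{sign}(Bq-\mathsf c)$. Choose $\beta$ so that $E_1=\dots=E_k=0$. Then
$$
E_0=z_1-q_1+\sum_i(1-p_iq_i)\alpha_i+\langle Bq-\mathsf c,y\rangle=z_1-q_1+tD=0 .
$$
Thus $A_\pi w=b$, and $\|w\|_2$ is polynomially bounded. The Bellman residual also vanishes at $s_0$ and $\bot$, which are the only reachable states. This proves weak realizability. It also shows that the residual has mean zero along every comparator.

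**The certificate.** Consider the deterministic policy with $p=q=z$ and first action $z_1$. Since $Bz=\mathsf c$, we have
$$
E_0+\sum_iz_iE_i=w_0-z_1\qquad\text{for every }w.
$$
Hence $u=z_1(k+1)\,(1,0,z,0)$ is a certificate for this policy. The soft-max policy with parameter $\Theta\,(z_1,z,z,0)$ differs from it by at most $e^{-\Theta}$ in each action probability. For that policy, the defect of $u$ is at most a polynomial times $e^{-\Theta}$.

**The reduction.** Divide the features and rewards by polynomial factors, so that the normalizations of Section 2 hold. Then $R$ and $\|u\|_2$ are polynomially bounded. The reward at $s_0$ becomes $\kappa az_1$, where $\kappa$ is inverse polynomial.

Take $n$ to be a sufficiently large polynomial. Let $\tilde\pi$ be the soft-max policy above, with parameter norm $T$. Then $V^{\tilde\pi}\ge3\kappa/4$, and the assumed regret bound is at most $\kappa/4$. With probability at least $2/3$, the output therefore plays $z_1$ at $s_0$ with probability at least $3/4$.

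By sampling that action and repeating the run, we recover $z_1$ with high probability. We recover the other coordinates in the same way and verify that $Bz=\mathsf c$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
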